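# DIFFERENTIABILITY OF QUASICONVEX FUNCTIONS ON NULL SETS AND LAGRANGE MULTIPLIERS UNDER ROUGH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

By Crouzeix's theorem, a real-valued quasiconvex function on $\mathbb R^n$ is differentiable outside a Lebesgue null set. We show that, for $n\ge2$, the theorem also holds on certain fixed null sets, for all such functions at once. For a Baire-typical $C^1$ equality constraint, every quasiconvex function has a convex Hadamard derivative almost everywhere on the regular part of the constraint set. If this manifold has dimension at least two, the function is Fréchet differentiable almost everywhere on it, a conclusion that fails for every $C^{1,1}$ constraint. We characterize, up to zero length, the subsets of a $C^1$ arc on which a convex derivative can fail to exist. Unlike Rademacher's theorem, Crouzeix's theorem has no converse: it holds for a measure whose support has dimension one, the least possible, and for another measure carried by a compact purely unrectifiable set. For typical equality constraints and arbitrary quasiconvex data, multiplier rules follow at almost every regular point.

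**Key words:** quasiconvex function, directional derivative, singular measure, optimality conditions.

**MSC:** 26B25, 26B05, 28A75, 90C29

## 1. INTRODUCTION

Multiplier rules need derivatives only at the point under study. Di (1996) works with Fréchet differentiable data, and Ye (2001) combines them with Lipschitz data. Novo and Jiménez (2004) admit quasiconvex inequality constraints with a convex directional derivative. This raises the question of where a quasiconvex function can fail to have such a derivative.

Crouzeix (1981) proves that quasiconvex functions on $\mathbb R^n$ are differentiable almost everywhere. Chabrillac and Crouzeix (1987) prove the same for monotone functions of several variables. Rabier (2015) and Tišer and Zajíček (2015) extend Crouzeix's theorem to separable Banach spaces under continuity assumptions. However, regular equality constraints define a Lebesgue null set, on which Crouzeix's theorem gives no information.

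The two neighboring classes are better understood. The exceptional sets of convex functions are covered by countably many difference-of-convex hypersurfaces (Zajíček 1979). For Lipschitz functions, some null sets contain a point of differentiability of every function (Preiss 1990). But if every Lipschitz function is differentiable $\mu$-almost everywhere, then $\mu$ is absolutely continuous (Alberti, Marchese 2016; De Philippis, Rindler 2016). Adding a linear function shows that this converse also holds for monotone functions. We prove that it fails for quasiconvex functions when $n\ge2$. To our knowledge, no singular measure valid for all of them was known.

Section 2 collects the preliminaries. Section 3 contains the following results, in which quasiconvex functions are real-valued and need not be continuous.

1. Up to zero length, a subset of a $C^1$ arc is exceptional for the existence of a convex derivative if and only if it carries a cyclically quasimonotone field of unit normals (Theorem 3.3).

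2. For a typical $C^1$ map $h$, every quasiconvex function has a convex derivative almost everywhere on the regular part of every level set of $h$. If these manifolds have dimension at least two, the derivative is linear almost everywhere (Theorem 3.6). Explicit maps of class $C^{1,\alpha}$ for all $\alpha<1$ have the same properties. Linearity can fail on every $C^1$ curve and on every $C^{1,1}$ constraint manifold (Example 3.9).

3. Crouzeix's theorem holds for a measure whose support has dimension one, but for no measure that charges a set of $\sigma$-finite length. It also holds for a measure on a compact purely unrectifiable set (Theorem 3.10). On such a set a typical Lipschitz function has no point of differentiability (Dymond, Maleva 2020).

The consequences for tangent cones and Pareto minima are given in Theorem 3.13. We do not characterize the exceptional sets among all subsets of $\mathbb R^n$. The last result above shows that being null on every curve is not enough.

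## 2. NOTATIONS AND PRELIMINARIES

Throughout, $n\ge2$. We write $T(S,x)$ for the contingent cone, $N(S,x)$ for its polar, $e_i$ for the coordinate vectors and $\mathcal H^k$ for Hausdorff measure. On a $k$-dimensional manifold, "almost every" refers to $\mathcal H^k$. A set is *purely unrectifiable* if it meets every $C^1$ arc in zero length. A *chain* is a family of sets totally ordered by inclusion. A function is *quasiconvex* if its sublevel sets are convex.

**Definition 2.1.** The Dini and Hadamard derivatives of $g:\mathbb R^n\to\mathbb R$ are

$$Dg(x,v)=\lim_{t\to0^+}\frac{g(x+tv)-g(x)}t,\qquad dg(x,v)=\lim_{(t,u)\to(0^+,v)}\frac{g(x+tu)-g(x)}t .$$

Differentiability in either sense means that the limit exists and is finite for all $v$. We say that $g$ *has a convex derivative* at $x$ if it is Hadamard differentiable there and $dg(x,\cdot)$ is convex. Then $\partial_Dg(x)=\{\xi:\langle\xi,\cdot\rangle\le dg(x,\cdot)\}$.

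A linear Hadamard derivative is a Fréchet derivative.

**Definition 2.2.** A vector field $\nu$ on $A\subset\mathbb R^n$ is *cyclically quasimonotone* if there are no points $x_1,\dots,x_m,x_{m+1}=x_1$ of $A$ with $\langle\nu(x_i),x_{i+1}-x_i\rangle>0$ for all $i$.

The arguments in the next proposition go back to Crouzeix.

**Proposition 2.3.** Let $g:\mathbb R^n\to\mathbb R$ be quasiconvex.

(a) Let $\bar g$ be the lower semicontinuous envelope of $g_1=\frac12+\frac1\pi\arctan g$. Wherever $\bar g$ is Hadamard differentiable, so is $g$, and the derivatives differ by a positive factor.

(b) If $g$ is Dini differentiable at $x$, then $g(y)-g(x)=O(|y-x|)$.

**Proof.**

(a) A convex set and its closure have the same interior. Hence $g_1$ and $\bar g$ have the same supremum, as well as the same infimum, on every open set. Apply this to small balls about $x$ and to the balls $B(y,|y-x|^2)$.

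(b) The upper estimate follows from the values at the points $x\pm te_i$. Suppose that $y_j\to x$ and $(g(y_j)-g(x))/|y_j-x|\to-\infty$. Take $p$ in the relative interior of $\{g<g(x)\}$, and a simplex $W$ in this set that contains a relative ball of radius $\delta$ about $p$. With $s_j=|y_j-x|/\delta$, the point $x+s_j(p-x)$ lies on a segment from $y_j$ to $W$. Since $\max_Wg<g(x)$, the difference quotients in the direction $p-x$ are unbounded below, a contradiction. ∎

We call $g$ *normalized* if it is quasiconvex, lower semicontinuous and takes values in $[0,1]$. By (a), it suffices to prove differentiability results for normalized functions.

For normalized $g$, put $L_x=\{g\le g(x)\}$ and $L_x^<=\{g<g(x)\}$. We use the adjusted sublevel sets of Aussel and Hadjisavvas (2005):

$$K_x=\{y\in L_x:\operatorname{dist}(y,L^<_x)\le\operatorname{dist}(x,L^<_x)\},$$

with $K_x=L_x$ if $L_x^<=\emptyset$. They form a chain of closed convex sets, and $L^<_x\subset K_x\subset L_x$. Let $U$ be the interior of the set of minimizers of $g$. Then $x\in\partial K_x$ for $x\notin U$. Writing $N_g(x)=N(K_x,x)$, we have

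$$\nu\in N_g(x),\ \langle\nu,y-x\rangle>0\quad\Longrightarrow\quad g(y)\ge g(x)\ \text{ and }\ K_x\subsetneq K_y. \tag{1}$$

In particular, every selection of $N_g$ is cyclically quasimonotone. A vector $\tau$ is *transversal* at $x\notin U$ if $x-\kappa\tau\in\operatorname{int}K_x$ for some $\kappa>0$.

The infimum and supremum of $g$ over an open ball are semicontinuous in its center. It follows routinely that transversality and the differentiability properties used below are Borel conditions.

We shall need the following classical facts (Saks 1937; Federer 1969).

**Proposition 2.4.**

(a) A function $\varphi:\mathbb R\to\mathbb R$ has a finite derivative at almost every point where its two-sided lower derivative exceeds $-\infty$. The points where both one-sided derivatives exist and differ form a countable set.

(b) Almost every point $x$ of an arbitrary set $A\subset\mathbb R^k$ is a point of outer density. At such a point, $\operatorname{dist}(y,A)=o(|y-x|)$.

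(c) A Borel set of finite length is covered by countably many $C^1$ arcs and a set whose projection on some line is null.

(d) If a unit cube is divided into cubes of side $\ell$, the $\ell$-neighborhood of the boundary of a convex set meets at most $C_n\ell^{1-n}$ of them.

## 3. DIFFERENTIABILITY ON NULL SETS AND APPLICATIONS TO OPTIMALITY CONDITIONS

As in Crouzeix's work, we start by recovering the whole derivative from one transversal direction.

**Lemma 3.1.** Let $g$ be normalized and $\gamma$ a $C^1$ curve. Suppose that $\tau=\gamma'(s)$ is transversal at $x=\gamma(s)$ and that $g\circ\gamma$ has a finite derivative $c$ at $s$. Assume one of the following:

(a) $N_g(x)$ is a ray.

(b) For every open set $V$ meeting $N_g(x)$, $s$ is a point of outer density of $\{s':N_g(\gamma(s'))\cap V\ne\emptyset\}$.

Then $c\ge0$ and $dg(x,v)=c\,q(v)$, where $q(v)=\max\{\langle\nu,v\rangle:\nu\in N_g(x),\ \langle\nu,\tau\rangle=1\}$.

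**Proof.**

By (1), $c\ge0$. Let $y=x+tu$ with $(t,u)\to(0^+,v)$, and put $y_a=\gamma(s+at)$.

If $a>q(v)$, then $v-a\tau\in\operatorname{int}T(K_x,x)$. So $y$ eventually lies on a segment from $y_a$ to a fixed simplex $W\subset\operatorname{int}K_x$, and

$$g(y)\le\max\{g(y_a),\max\nolimits_Wg\}.$$

If $x\in\operatorname{cl}L^<_x$, then $\max_Wg<g(x)$, so $g(y)\le g(y_a)$ eventually. Otherwise $x$ is a local minimizer, $c=0$ and $\max_Wg\le g(x)$. In both cases $g(y)\le g(x)+cat+o(t)$.

Now let $a<q(v)$. Under (a), $a\tau-v\in\operatorname{int}T(K_x,x)$, and we may exchange $y$ and $y_a$ in the above argument. This gives $g(y)\ge g(x)+cat+o(t)$, the case of a local minimizer being trivial.

Under (b), choose a small ball $V$ meeting $N_g(x)$ on which $\langle\cdot,v-a\tau\rangle$ has a positive lower bound. There are $s_t=s+at+o(t)$ and $\nu_t\in N_g(\gamma(s_t))\cap V$. Eventually $\langle\nu_t,y-\gamma(s_t)\rangle>0$, so (1) gives $g(y)\ge g(\gamma(s_t))=g(x)+cat+o(t)$.

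Let $a\to q(v)$ in both estimates. ∎

**Proposition 3.2.** Let $g$ be normalized and $M$ a $C^1$ submanifold of positive dimension. At almost every $x\in M$, one of the following holds:

(a) $N_g(x)$ contains a unit vector normal to $M$.

(b) $g$ has a convex derivative at $x$, and either $dg(x,\cdot)=0$ or $dg(x,\tau)=-dg(x,-\tau)>0$ for some $\tau$ tangent to $M$.

**Proof.**

On $U$, (b) holds. The sets $K_x$ with empty interior form a chain, so they lie in one hyperplane $\Pi$. At almost every point of $M\cap\Pi$, the normal of $\Pi$ is normal to $M$. This gives (a) at almost every $x$ with $\operatorname{int}K_x=\emptyset$.

At each remaining point, the separation theorem gives either (a) or a transversal tangent vector. In a chart $\Phi$, this vector can be taken to be the image of a rational vector $w$. By Fubini's theorem it suffices to consider one curve $\gamma(s)=\Phi(z+sw)$.

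Where $\gamma'(s)$ is transversal, we have $g(\gamma(s-t))\le g(\gamma(s))\le g(\gamma(s+t))$ for small $t>0$. So $g\circ\gamma$ has a finite derivative at almost every such $s$. Condition (b) of Lemma 3.1 holds for almost every $s$, by Proposition 2.4(b) applied for each rational ball $V$. The lemma gives (b), since $q(\pm\tau)=\pm1$. ∎

On arcs, alternative (a) describes the exceptional sets exactly.

**Theorem 3.3.** Let $E$ be a subset of a compact $C^1$ arc $\Gamma$. The following statements are equivalent:

(a) Some quasiconvex function fails to have a convex derivative at almost every point of $E$.

(b) After removal of a null set, $E$ carries a cyclically quasimonotone field of unit vectors normal to $\Gamma$.

(c) There are closed convex sets $K_i$ forming a chain, and numbers $\delta_i>0$ with $\sum\delta_i<\infty$, such that almost every $x\in E$ satisfies $\operatorname{dist}(x,\partial K_i)\le\delta_i$ for infinitely many $i$.

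(d) Some quasiconvex function fails to be Dini differentiable at almost every point of $E$.

**Proof.**

(d)⇒(a) is obvious, and (a)⇒(b) follows from Propositions 2.3(a) and 3.2.

(b)⇒(c). Let $\nu$ be the field and $A$ its domain. The relation $\langle\nu(x),y-x\rangle>0$ has no cycles, so it extends to a total order $x\prec y$ on $A$. Given $\eta>0$, divide $\Gamma$ into finitely many arcs $P$ on which the unit tangent oscillates by at most $\eta$. For those meeting $A$, put

$$K_P=\operatorname{cl}\operatorname{co}\{y\in A:y\preceq x\text{ for some }x\in A\cap P\},\qquad\delta_P=\eta\,\mathcal H^1(P).$$

Suppose that $x'\in A\cap P$ is at distance greater than $\delta_P$ from $\partial K_P$. Then a ball about $x'$ of radius greater than $\delta_P$ lies in the convex hull of finitely many points $y\preceq x$, for a single $x\in A\cap P$. These points satisfy $\langle\nu(x),y-x\rangle\le0$, which contradicts $|\langle\nu(x),x'-x\rangle|\le\delta_P$. Collecting the pairs $(K_P,\delta_P)$ for $\eta=2^{-1},2^{-2},\dots$ gives (c).

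(c)⇒(d). Choose $m_i\to\infty$ with $\sum m_i\delta_i<\infty$, and let

$$g(x)=\sum_{i:\,x\notin K_i}m_i\delta_i .$$

The index sets $\{i:x\notin K_i\}$ form a chain. Hence $g$ is quasiconvex, and $g(y')-g(y)\ge m_i\delta_i$ whenever $y\in K_i$ and $y'\notin K_i$. If $\operatorname{dist}(x,\partial K_i)\le\delta_i$, the oscillation of $g$ on $B(x,2\delta_i)$ is therefore at least $m_i\delta_i$. Apply Proposition 2.3(b). ∎

Next we introduce equality constraints for which alternative (a) of Proposition 3.2 is negligible. Let $1\le r<n$.

**Definition 3.4.** A $C^1$ map $h:\mathbb R^n\to\mathbb R^r$ is *corrugated* if, for every ball $B$ and all indices $i\le n$, $l\le r$, there are $C^2$ maps $\tilde h_j$ and positive numbers $\varepsilon_j,\rho_j\to0$ such that

$$h(x)=\tilde h_j(x)+\varepsilon_j\rho_j\sin(x_i/\rho_j)\,e_l+w_j(x),$$

where, with $C_j=1+\sup_B\|\nabla^2\tilde h_j\|$,

$$C_j\rho_j=o(\varepsilon_j),\qquad\sup\nolimits_B|w_j|=O(\varepsilon_j\rho_j),\qquad\sup\nolimits_B\|\nabla w_j\|=o(\varepsilon_j).$$

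Put $R(\theta,\theta')=\sin\theta'-\sin\theta-(\theta'-\theta)\cos\theta$. For $y,y'\in B$ with $h(y)=h(y')$ and $|y'-y|=O(\rho_j)$, Taylor's formula gives, uniformly,

$$\nabla h(y)(y'-y)=-\varepsilon_j\rho_j\,R(y_i/\rho_j,\,y_i'/\rho_j)\,e_l+o(\varepsilon_j\rho_j). \tag{2}$$

**Proposition 3.5.**

(i) The corrugated maps are residual in $C^1(\mathbb R^n,\mathbb R^r)$, with the topology of $C^1$ convergence on compact sets.

(ii) Let $(i_j,l_j)$ run periodically through all pairs of indices. For every $C^2$ map $h_0$ and every $c>0$, the map

$$h(x)=h_0(x)+c\sum_{j\ge1}j!\,4^{-j^2}\sin(2^{j^2}x_{i_j})\,e_{l_j}$$

is corrugated, and locally of class $C^{1,\alpha}$ for all $\alpha<1$.

**Proof.**

(i) Fix $i$, $l$ and an integer $m$, and take $B=B(0,m)$. Consider the maps having one decomposition as above with $\varepsilon<1/m$, $C\rho<\varepsilon/m$, $\sup_B|w|<\varepsilon\rho$ and $\sup_B\|\nabla w\|<\varepsilon/m$. They form an open set whose closure contains all $C^2$ maps. Every map in the intersection of these countably many sets is corrugated.

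(ii) Take $\rho_j=2^{-j^2}$ and $\varepsilon_j=c\,j!\,\rho_j$, and let $\tilde h_j$ consist of $h_0$ and the first $j-1$ terms. Then $C_j=O((j-1)!)$, and the tail satisfies the required estimates. The Hölder regularity follows from $\sum\varepsilon_j\rho_j^{-\alpha}<\infty$. ∎

**Theorem 3.6.** Let $h$ be corrugated, $b\in\mathbb R^r$, $k=n-r$, and

$$H=\{x:h(x)=b,\ \operatorname{rank}\nabla h(x)=r\}.$$

Let $g:\mathbb R^n\to\mathbb R$ be any quasiconvex function. Then:

(i) At almost every $x\in H$, $g$ has a convex derivative, and either $dg(x,\cdot)=0$ or $dg(x,\tau)=-dg(x,-\tau)>0$ for some $\tau\in\operatorname{Ker}\nabla h(x)$.

(ii) If $k\ge2$, then $g$ is Fréchet differentiable, as a function on $\mathbb R^n$, at almost every point of $H$.

The proof rests on two lemmas, in which $H$ is as in the theorem.

**Lemma 3.7.** A subset of $H$ that carries a cyclically quasimonotone field of unit normals to $H$ is $\mathcal H^k$-null.

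**Proof.**

Up to a positive factor, the field is $\nabla h(x)^T\lambda(x)$ with $|\lambda(x)|=1$. Suppose that the set is not null. Then, for some $l$ and some fixed sign, the part $A$ where $\pm\lambda_l\ge r^{-1/2}$ has a point of outer density $x$. Choose $i$ such that the $i$-th coordinate does not vanish identically on $\operatorname{Ker}\nabla h(x)$, and use Definition 3.4 for $i,l$.

For the sign $+$, Proposition 2.4(b) gives $y,y'\in A$ within $O(\rho_j)$ of $x$, and an integer $m_j$, such that

$$y_i/\rho_j=2\pi m_j+\pi/3+o(1),\qquad y'_i/\rho_j=2\pi m_j+2\pi/3+o(1).$$

We have $R(\pi/3,2\pi/3)=R(2\pi/3,\pi/3)=-\pi/6$. By (2), both $\langle\lambda(y),\nabla h(y)(y'-y)\rangle$ and $\langle\lambda(y'),\nabla h(y')(y-y')\rangle$ are positive for large $j$. This is a forbidden cycle. For the sign $-$, add $\pi$ to both phases. ∎

**Lemma 3.8.** Let $k\ge2$ and let $K$ be closed and convex. The points $x\in H\cap\partial K$ such that $x+\operatorname{Ker}\nabla h(x)$ meets $\operatorname{int}K$ and $\dim N(K,x)\ge2$ form an $\mathcal H^{k-1}$-null set.

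**Proof.**

We work near one such point $x_0$. Choose $p\in\operatorname{int}K$ with $x_0-p$ tangent to $H$. Let $G(x)+1$ be the gauge of $K-p$ at $x-p$. Thus $G$ is convex and Lipschitz, and $\partial K=\{G=0\}$.

Write $H$ locally as a graph $\Phi(z,t)$ over its tangent space, where $z\in\mathbb R^{k-1}$, $t\in\mathbb R$ and $\partial_t\Phi(0)=x_0-p$. Every $\xi\in\partial G(x_0)$ satisfies $\langle\xi,x_0-p\rangle=1$, so near $0$ the function $G\circ\Phi$ increases in $t$ at rate at least $1/2$. Hence $H\cap\partial K$ is parametrized by $\gamma(z)=\Phi(z,u(z))$, with $u$ Lipschitz.

Take any of the sequences of Definition 3.4. By the implicit function theorem, for large $j$ the set $\{\tilde h_j=b\}$ is a graph $\Phi_j$ over a fixed neighborhood of $0$, and

$$\Phi_j\to\Phi\text{ in }C^1,\qquad\Phi_j-\Phi=O(\varepsilon_j\rho_j),\qquad\nabla^2\Phi_j=O(C_j).$$

Define $u_j$ and $\gamma_j$ in the same way as $u$ and $\gamma$. They are uniformly Lipschitz near a fixed closed cube $Q$ centered at $0$, and $\gamma_j-\gamma=O(\varepsilon_j\rho_j)$.

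Let $\Delta$ denote the central second difference with step $\rho_je_1$. By convexity of $G$, the value of $G\circ\Phi_j$ at the midpoint of the two points $(z\pm\rho_je_1,\,u_j(z\pm\rho_je_1))$ is at most $O(C_j\rho_j^2)$. Hence $\Delta u_j\le O(C_j\rho_j^2)$. The integral $\int_Q\Delta u_j$ telescopes and is $O(\rho_j^2)$. It follows that $\int_Q|\Delta u_j|$, and therefore $\int_Q|\Delta\gamma_j|$, is $O(C_j\rho_j^2)$.

Let $\nu(z)\in N(K,\gamma(z))$ be bounded, measurable and zero outside $Q$. Since $\|\Delta\nu\|_{L^1}\to0$,

$$\int\langle\nu,\Delta\gamma\rangle=\int\langle\nu,\Delta\gamma_j\rangle+\int\langle\Delta\nu,\gamma-\gamma_j\rangle=o(\varepsilon_j\rho_j).$$

Both terms $\langle\nu(z),\gamma(z\pm\rho_je_1)-\gamma(z)\rangle$ are nonpositive, so

$$\int|\langle\nu(z),\gamma(z+\rho_je_1)-\gamma(z)\rangle|\,dz=o(\varepsilon_j\rho_j). \tag{3}$$

Suppose now that $\dim N(K,\gamma(z))\ge2$ on a set $A\subset Q$ of positive measure. We may assume that $\gamma$ is differentiable on $A$. For $z\in A$, all normals to $K$ at $\gamma(z)$ annihilate the range of $\nabla\gamma(z)$, which is a hyperplane in the tangent space of $H$. So the span of these normals contains a nonzero normal to $H$. Measurable selection gives

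$$\nu_1(z)-\nu_2(z)=\nabla h(\gamma(z))^T\lambda(z),\qquad\nu_1(z),\nu_2(z)\in N(K,\gamma(z)),\quad|\lambda(z)|=1 .$$

Shrink $A$ so that $\nu_1,\nu_2$ are bounded and, for fixed $l,i$, we have $|\lambda_l|\ge r^{-1/2}$ and $a:=\partial_1\langle\gamma,e_i\rangle\ne0$ on $A$.

Use the sequence for $i,l$, and put $\theta_j=\langle\gamma,e_i\rangle/\rho_j$. From (2), (3) and dominated convergence,

$$\int_AR(\theta_j,\theta_j+a)^2\,dz\to0 .$$

But $R(\theta,\theta+a)=(\cos a-1)\sin\theta+(\sin a-a)\cos\theta$. Since $a\ne0$, the function $\langle\gamma,e_i\rangle$ maps Lebesgue measure on $A$ to an absolutely continuous measure. By the Riemann–Lebesgue lemma, the integrals tend to $\frac12\int_A[(\cos a-1)^2+(\sin a-a)^2]>0$, a contradiction. ∎

**Proof of Theorem 3.6.**

We may take $g$ normalized. Part (i) follows from Proposition 3.2 and Lemma 3.7.

For (ii), let $E$ be the set where (i) holds and $dg(x,\cdot)$ is not linear. It is a countable union of Borel sets on which $g$ is Lipschitz. At each of its points the derivative in some tangent direction $\tau$ is nonzero. If $\mathcal H^k(E)>0$, the coarea formula therefore gives $t$ with $\mathcal H^{k-1}(E\cap\{g=t\})>0$.

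Put $K=\{g\le t\}$ and let $x\in E\cap\{g=t\}$. The elements of $\partial_Dg(x)$ are normal to $K$ and have the same positive product with $\tau$. There are at least two, so $\dim N(K,x)\ge2$. Moreover $dg(x,-\tau)<0$, so $x-\kappa\tau\in\operatorname{int}K$ for small $\kappa>0$. This contradicts Lemma 3.8. ∎

The next example shows the limits of the theorem.

**Example 3.9.**

(a) Suppose that $\nabla h$ is Lipschitz near a regular point of $\{h=b\}$. For large $C$, the function $|h_1(x)-b_1|+C|x|^2$ is convex on a small ball about this point, and it extends to a convex function on $\mathbb R^n$. It is not differentiable at any point of $\{h=b\}$ in the ball. Thus (ii) fails for every $C^{1,1}$ constraint.

(b) Let $\gamma$ be a short $C^1$ arc, and let $a_1,a_2$ be independent vectors with $\langle a_i,\gamma'\rangle>0$. Choose Lipschitz $C^1$ functions $\varphi_i$ with $\varphi_i'>0$ and $\varphi_i(\langle a_i,\gamma(s)\rangle)=s$. Then $\max_i\varphi_i(\langle a_i,x\rangle)$ is Lipschitz and quasiconvex, and is not differentiable at any point of the arc. Thus (ii) fails for $k=1$.

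(c) The continuous quasiconvex function $\max\{|x|-1,0\}^{1/2}$ is not Dini differentiable at any point of the unit sphere. Thus (i) can fail for smooth constraints.

Let us say that a Borel probability measure $\mu$ on $\mathbb R^n$ is a *Crouzeix measure* if every quasiconvex function is Fréchet differentiable $\mu$-almost everywhere.

**Theorem 3.10.**

(i) There is a Crouzeix measure whose support is compact and has Hausdorff and box dimension one.

(ii) Every Crouzeix measure vanishes on sets of $\sigma$-finite length.

(iii) There is a Crouzeix measure whose support is compact and purely unrectifiable.

Differentiation along curves is useless in (iii). We shall use instead that the level sets of a quasiconvex function are nearly parallel in most small cubes, with a bound independent of the function.

Divide $[0,1]^n$ into cubes of side $\ell\le\rho$. Given a normalized $g$, call one of them *$(\eta,\rho)$-bad* if there are points $x_1,x_2$ within distance $\rho$ of it and unit vectors $\nu_i\in N_g(x_i)$ with $|\nu_1-\nu_2|>\eta$.

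**Lemma 3.11.** For $0<\eta<1$, the $(\eta,\rho)$-bad cubes have total volume at most $C(\eta)\rho$, where $C(\eta)\ge1$ depends only on $\eta$ and $n$.

**Proof.**

Fix a finite $\eta/4$-net of the unit sphere. To a bad cube $Q$ assign an element $v$ of the net closest to $(\nu_1-\nu_2)/|\nu_1-\nu_2|$. Then $\langle\nu_1,v\rangle\ge\eta/4$ and $\langle\nu_2,v\rangle\le-\eta/4$.

Let $K_Q$ be the smaller of $K_{x_1},K_{x_2}$, and let $\rho'=(1+\sqrt n)\rho$. For each $x\in Q$, the set $K_Q$ has a point within $\rho'$ of $x$, and lies in both half-spaces $\langle\nu_i,\cdot-x\rangle\le\rho'$.

Suppose that $Q,Q'$ have the same $v$, that $x\in Q$ and $x+sv\in Q'$, and, by symmetry, that $K_{Q'}\subset K_Q$. Then $K_Q$ has a point within $\rho'$ of $x+sv$, so $|s|\le8\rho'/\eta$. Apply Fubini's theorem for each $v$. ∎

Random sets with well distributed projections are used by Shmerkin and Suomala (2015) to obstruct coverings by thin tubes, including tubes about convex curves. We need the following simple version of that idea.

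**Lemma 3.12.** Let $\delta$ be a negative power of $2$. There are a power $L$ of $2$ and a set $P\subset[0,1]^n$, consisting of one dyadic cube of side $\delta/L$ in each dyadic cell of side $1/L$, such that $\chi=\delta^{-n}1_P-1_{[0,1]^n}$ satisfies

$$\Big|\int\chi(x)\,\psi(\langle\nu,x\rangle)\,dx\Big|\le\delta$$

for all unit vectors $\nu$ and all Borel functions $\psi$ with $|\psi|\le1$.

**Proof.**

Choose the cubes independently and uniformly. Constants may depend on $\delta$ and $n$. The supremum $Z(\nu)$ over $\psi$ is the $L^1$ norm of $s\mapsto\int_{\langle\nu,x\rangle=s}\chi\,d\mathcal H^{n-1}$.

For almost every $s$, this integral is a sum of $O(L^{n-1})$ independent centered terms of size $O(L^{1-n})$. Hence $\mathbb EZ(\nu)=O(L^{(1-n)/2})$. Changing one cube changes $Z(\nu)$ by at most $2L^{-n}$. The bounded differences inequality (McDiarmid 1989) gives

$$\mathbb P\big(Z(\nu)>\mathbb EZ(\nu)+\delta/3\big)\le\exp(-\delta^2L^n/18).$$

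A rotation through an angle $\alpha$ changes $\chi$ by $O(L\alpha)$ in $L^1$, so $Z$ is $O(L)$-Lipschitz. It is thus enough to control $O(L^{n-1})$ directions, which is possible for large $L$. ∎

**Proof of Theorem 3.10.**

(i) By Proposition 3.5 there is a corrugated map with $r=n-1$ whose set $H$ contains a compact arc $\Gamma$. Let $X$ be uniformly distributed on $\Gamma$. Let $Y$ be independent of $X$, with independent nonatomic coordinates in a compact set $C\subset\mathbb R$ of box dimension zero. The law $\mu$ of $X+Y$ is supported in $\Gamma+C^n$ and its support contains an arc, so that support has dimension one.

Let $g$ be quasiconvex. Theorem 3.6(i), applied to its translates, shows that $g$ has a convex derivative $\mu$-almost everywhere. On each line parallel to $e_i$, only countably many of these points have $dg(x,e_i)\ne-dg(x,-e_i)$. They therefore form a $\mu$-null set. A sublinear function that is odd along each coordinate axis is linear.

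(ii) A measure that charges such a set charges either a short $C^1$ arc or a set with a null projection, by Proposition 2.4(c). In the first case use Example 3.9(b). In the second, compose the projection with an increasing function that has no finite derivative at any point of the null set.

(iii) *Step 1. The measure.* Put $\delta_j=2^{-j}$, take $L_j,P_j$ from Lemma 3.12 for $\delta_j$, and set

$$D_j=(\delta_1\cdots\delta_j)^{-n},\qquad\kappa_j=\delta_j^2/L_j,\qquad\Lambda_j=D_j/\delta_j,\qquad\eta_j=\delta_j\kappa_j/D_j .$$

Let $F_0=[0,1]^n$ and $D_0=1$. At stage $j$, divide $F_{j-1}$ into dyadic *blocks* of side $\ell_j$, so small that

$$D_j\,C(\eta_j)\,\Lambda_j\ell_j\le\delta_j. \tag{4}$$

We also require that the integers $M_j$ defined by $2^{-M_j}=\kappa_j\ell_j$ increase. Replace each block by the corresponding scaled copy of $P_j$, and call the union $F_j$.

The probability measures $\mu_j=D_j1_{F_j}dx$ preserve the masses of all earlier blocks. They converge weakly to a measure $\mu$ on $F=\bigcap F_j$. A short $C^1$ arc meets $O(L_j/\ell_j)$ cells of side $\ell_j/L_j$, and meets the selected cube of each in length $O(\delta_j\ell_j/L_j)$. Hence $F$ is purely unrectifiable.

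By Proposition 2.4(d), the boundary of a convex set has $\mu$-measure $O(D_j\ell_j)$ for every $j$, so it is $\mu$-null. The discontinuities of a quasiconvex function lie on the boundaries of its rational sublevel sets. Thus every quasiconvex function is continuous $\mu$-almost everywhere.

For normalized $g$, the $(\eta_j,\Lambda_j\ell_j)$-bad blocks have mass at most $\delta_j$, by (4). A point with two different unit normals lies in such a block for all large $j$. Therefore

$$N_g(x)\text{ is a ray for }\mu\text{-almost every }x\notin U. \tag{5}$$

*Step 2. Comparison of the stages.* In Steps 2–4, $g$ is normalized and nondecreasing in a direction $e\in\{\pm e_i\}$. For $\omega\in[0,1)$, let $\theta_m$ be the fractional part of $2^m\omega$, and put

$$f_m(x,\omega)=2^m\big[g(x+(1-\theta_m)2^{-m}e)-g(x-\theta_m2^{-m}e)\big]\ge0 .$$

Let $\Psi$ be a function of $f_0,\dots,f_{M_j}$ that is bounded by $1$ and is $1$-Lipschitz in each variable. We extend it to negative arguments by taking positive parts. We claim that, for each $\omega$,

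$$\int\Psi\,d\mu_j-\int\Psi\,d\mu_{j-1}=O(\delta_j), \tag{6}$$

with a constant depending only on $n$.

The bad blocks contribute $O(\delta_j)$. On each other block $Q$, we modify the functions $g(\cdot+ae)$, $|a|\le2^{-m}$, that occur in $f_m$. Integrating Proposition 2.4(d) over the levels of $g$ gives

$$\sum_Q\operatorname{osc}_{Q+ae}g=O(\ell_j^{1-n}). \tag{7}$$

If $2^{-m}>\Lambda_j\ell_j$, replace $g(\cdot+ae)$ on $Q$ by one of its values there. By (7), the error in $f_m$ is $O(2^m\ell_j)$ in $L^1(dx)$. These errors sum to $O(1/\Lambda_j)$.

Suppose that $2^{-m}\le\Lambda_j\ell_j$. All unit normals at points within $\Lambda_j\ell_j$ of $Q$ are within $\eta_j$ of one unit vector $\nu_Q$. Let

$$G(s)=\sup\{g(y):y\in Q+ae,\ \langle\nu_Q,y\rangle\le s\},$$

where the empty supremum is $\inf_{Q+ae}g$. For $y\in Q+ae$, (1) yields

$$G(\langle\nu_Q,y\rangle-2\sqrt n\,\eta_j\ell_j)\le g(y)\le G(\langle\nu_Q,y\rangle);$$

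points of $U$ cause no difficulty, being minimizers. Since $G$ is monotone, replacing $g$ by $G(\langle\nu_Q,\cdot\rangle)$ on $Q+ae$ costs $O(\eta_j\ell_j^n\operatorname{osc}_{Q+ae}g)$ in $L^1(dx)$. By (7), the resulting errors in the $f_m$ sum to $O(2^{M_j}\eta_j\ell_j)=O(\eta_j/\kappa_j)$.

Both densities are at most $D_j$, so the modifications change the integrals in (6) by $O(\delta_j)$. After them, $\Psi$ is a function of $\langle\nu_Q,x\rangle$ on each block that is not bad. Lemma 3.12 now gives (6).

Write $\mathbb E$ and $\mathbb E_j$ for integration with respect to $\mu\otimes d\omega$ and $\mu_j\otimes d\omega$. Estimate (6) applies to the same $\Psi$ at all later stages. For each $\omega$, $\Psi$ is continuous $\mu$-almost everywhere. Summing and passing to the limit, we obtain

$$\mathbb E\Psi-\mathbb E_{j-1}\Psi=O(\delta_j). \tag{8}$$

*Step 3. Convergence of $f_m$.* Substitute $\omega=\langle e,x\rangle+\omega'$ modulo $1$. For fixed $\omega'$, on each line parallel to $e$, the $f_m$ are the slopes of $g$ over the intervals of a shifted dyadic grid.

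The density of $\mu_{j-1}$ is constant on cubes of side $2^{-M_{j-1}}/\delta_{j-1}$. Averaging it over the grid intervals of generation $M_{j-1}$ therefore changes it by $O(\delta_{j-1})$ in $L^1$. For the averaged measure, $(f_m)$ is a martingale from the index $M_{j-1}$ on. The filtration is generated by $\omega'$, the line and the grid interval, so it also determines the earlier terms.

Let $B_m$, $m\ge M_i$, be functions of $f_0,\dots,f_m$ that are uniformly bounded and uniformly Lipschitz in each variable. Assume that they form a submartingale over any range of indices where $(f_m)$ is a martingale. For $j>i$, the above gives $\mathbb E_{j-1}B_{M_j}\ge\mathbb E_{j-1}B_{M_{j-1}}-O(\delta_{j-1})$. Applying (8) to both sides and summing,

$$\mathbb EB_{M_j}\ge\mathbb EB_{M_i}-O(\delta_i)\qquad(j>i). \tag{9}$$

We use a pathwise form of Doob's inequality, in the spirit of Acciaio et al. (2013). Put $X_m=1/(1+f_m)$ and $Y_m=X_m-X_{M_i}$. Let $I_m$ and $S_m$ be the minimum and maximum of $Y_{M_i},\dots,Y_m$, and define

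$$A_m=1+I_m+S_m+4X_{M_i}\ge0,\qquad B_m=A_mY_m-\tfrac12(I_m^2+S_m^2).$$

Then $B_{M_i}=0$ and

$$B_{m+1}-B_m=A_m(X_{m+1}-X_m)+\tfrac12(I_{m+1}-I_m)^2+\tfrac12(S_{m+1}-S_m)^2 .$$

As $X_m$ is a convex function of $f_m$, (9) applies. The inequality $(I+S)Y\le\frac14(I^2+S^2)+2Y^2$ turns it into

$$\tfrac14\,\mathbb E\big(I_{M_j}^2+S_{M_j}^2\big)\le a_j-a_i+O(\delta_i),\qquad a_j=\mathbb E\big(X_{M_j}+2X_{M_j}^2\big).$$

Let $j$ and then $i$ tend to infinity along a subsequence on which $a_j$ converges. Along it, $\mathbb E\sup_{m\ge M_i}|X_m-X_{M_i}|^2\to0$. Hence $f_m$ converges almost surely in $[0,\infty]$.

Next apply (9) to $B_m=-\min\{f_m/N,1\}$, where $N\ge1$. Since $f_{M_i}\le2^{M_i}$, the probability of an infinite limit is at most $2^{M_i}/N+O(\delta_i)$. Letting $N\to\infty$ and then $i\to\infty$ shows that it is zero.

*Step 4. The derivative along $e$.* Fix $x$ such that $f_m(x,\omega)$ has a finite limit for almost every $\omega$. This limit is a tail function of the binary digits of $\omega$, so it is almost surely a constant $c$.

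The functions $\varphi_m(s)=2^m[g(x+2^{-m}se)-g(x)]$ are nondecreasing, and $\varphi_m(1-\theta)-\varphi_m(-\theta)\to c$ in measure on $(0,1)$. It follows that $|\varphi_m(s)|\le C|s|$ for some $C$. Let $\varphi$ be any pointwise limit of a subsequence, as provided by Helly's theorem, and put $\psi(s)=\varphi(s)-cs$. For every $d\in\mathbb Z$,

$$\psi(s+2^d)=\psi(s)\quad\text{for almost every }s\in(-2^d,0).$$

If $2^{d-1}<|s|<2^d$, replace $s$ by $s-2^d\operatorname{sgn}s$. For almost every $s$, the iterates tend to $0$ and preserve $\psi$. Hence $\psi=0$ almost everywhere, and $\varphi(s)=cs$ by monotonicity. So $\varphi_m(s)\to cs$ locally uniformly, which means that $s\mapsto g(x+se)$ has derivative $c$ at $0$.

*Step 5. Conclusion.* Let $g$ be any normalized function. We may redefine it as $1$ outside a large closed ball. Then $g_e(x)=\min_{s\ge0}g(x+se)$ is normalized and nondecreasing in the direction $e$.

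At $\mu$-almost every $x\notin U$, (5) holds and each $g_e$, $e\in\{\pm e_i\}$, has a finite derivative along $e$. One of these vectors $e$ is transversal for $g$ at $x$. We claim that $g(x+se)=g_e(x+se)$ for small $|s|$.

If $x\in\operatorname{cl}L^<_x$, there is $\kappa>0$ with $g(x-\kappa e)<g(x)$. By lower semicontinuity, $g(x-\kappa e)<g(x+se)$ for small $|s|$, and quasiconvexity gives the claim. Otherwise $g(x+se)$ is constant for small $s\le0$. By (1) and quasiconvexity it is nondecreasing for $s\ge0$, and the claim follows again.

By Lemma 3.1(a), $g$ is Fréchet differentiable at $x$. ∎

We finish with the problem

$$\text{(MP)}\qquad\operatorname{Min}\{f(x):x\in S\},\qquad S=\{x:g(x)\le\beta,\ h(x)=b\},$$

where $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$. For $x_0\in S$, let $J_0$ be the set of active indices, and put

$$C_0(S)=\{v\in\operatorname{Ker}\nabla h(x_0):Dg_j(x_0,v)<0\ \ \forall j\in J_0\}.$$

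The cone $C(S)$ is defined in the same way with weak inequalities.

**Theorem 3.13.** Let $h$ be corrugated, and let $H$ and $k$ be as in Theorem 3.6. Suppose only that the components of $f$ and $g$ are quasiconvex. There is a set $Z$ with $\mathcal H^k(Z)=0$, independent of $\beta$, such that at every $x_0\in S\cap H\setminus Z$ these components have convex derivatives and:

(i) If $C_0(S)\ne\emptyset$, then $\operatorname{cl}C_0(S)=T(S,x_0)=C(S)$.

(ii) If $x_0$ is a weak local Pareto minimum, there are $(\lambda,\mu)\ge0$, $(\lambda,\mu)\ne0$, and $\nu\in\mathbb R^r$ such that

$$0\in\sum_{i=1}^p\lambda_i\partial_Df_i(x_0)+\sum_{j\in J_0}\mu_j\partial_Dg_j(x_0)+\nabla h(x_0)^T\nu .$$

If also $C_0(S)\neq\emptyset$, then $\lambda\ne0$.

(iii) If just one constraint is active and its derivative is not identically zero, then $C_0(S)\ne\emptyset$.

When $k\ge2$, all the subdifferentials in (ii) reduce to gradients.

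**Proof.**

Let $Z$ be the union of the exceptional sets in Theorem 3.6 for the components of $f$ and $g$. That theorem gives the convex derivatives, part (iii) and the last assertion. Novo and Jiménez (2004, Theorems 3.6 and 3.10) prove (i) and (ii) whenever these components have convex Hadamard derivatives at $x_0$ and $h$ is continuous near $x_0$, with a Fréchet derivative of maximal rank at $x_0$. ∎

An individual optimum may belong to $Z$. The theorem is informative when $\beta$ varies, or when the Pareto minima have positive measure in $H$, as can happen for $p>k$.
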